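\documentclass[a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\mmd}{\mathsf{MMD}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\title{Local Null Distributions and Identifiability\\of Infinitely Wide Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

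\begin{document}
\maketitle

\begin{abstract}
An infinitely wide network $\int \sigma(a\cdot x+b)\dd\mu(a,b)$ is parametrized by a distribution $\mu$. We ask whether the function determines $\mu$ when the weights are bounded. Finite $\tanh$ networks are known to be identifiable. We prove that infinitely wide ones are not, even locally: for $\tanh$, the logistic sigmoid, softplus and SiLU, every open set of parameters supports a nonzero smooth density that represents the zero function. This is not a consequence of counting variables, because a generic activation is identifiable. Explicitly, the sigmoids $\tanh(\alpha\arsinh(t/\alpha))$, which tend to $\tanh$ as $\alpha\to\infty$, are identifiable if and only if $\alpha$ is irrational. Finally, for $\tanh$ with bounded weights and free biases, we determine the quotient by the null space isometrically, and show that total variation regularization selects a unique odd parameter distribution for every target.
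\end{abstract}

\section{Introduction}

We study the identification problem for the infinitely wide network
\[
 S[\mu](x)=\int \sigma(a\cdot x+b)\dd\mu(a,b),
\]
that is, whether the function $S[\mu]$ determines the \emph{parameter distribution} $\mu$. Any statement that training recovers the features of a teacher network presupposes a positive answer. For finite $\tanh$ networks the answer is positive, up to the obvious symmetries \citep{Sussmann}. For distributions on the whole parameter space it is negative: different ridgelet transforms of one function represent the same network.

\citet{Sonoda} takes this non-uniqueness as a reason to abandon the total variation and Wasserstein distances, and to work in the quotient $\M/\ker S$ through a \emph{unitary kernel}. The estimation bound in that paper assumes a bounded parameter space, however, and the ridgelet construction gives no control of supports. It therefore remains to decide whether the null space exists at all in the setting where learning is analyzed.

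Two heuristics point in opposite directions. A density has $m+1$ variables and a network has $m$, which suggests a large null space. On the other hand, compact support and analyticity make integral transforms rigid. The function $\tanh$ has infinitely many poles and infinitely many exponential tail terms, and a null distribution has to cancel all of them. We show that neither heuristic is reliable. The activation $\tanh$ has null distributions in every open set, and it is a limit of analytic sigmoids that have only trivial ones.

\paragraph{Contributions.}
We prove (1) that $\tanh$, the sigmoid, softplus and SiLU have smooth null distributions in every open set (Theorem~\ref{thm:main}); (2) that explicit activations, and generic activations, are identifiable at infinite width (Theorems~\ref{thm:alpha} and~\ref{thm:generic}); and (3) that for $\tanh$ with free biases, $\M/\ker S$ is a space of measures on a cylinder, in which regularized training has a unique solution (Theorem~\ref{thm:quot}). The first is the main result. All three hold in every input dimension.

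\paragraph{Related Works.}
Identifiability at finite width goes back to \citet{Sussmann} and \citet{Fefferman}; see \citet{Vlacic} and \citet{Grohs} for later developments. A standard argument isolates a pole of one neuron, which is impossible for a continuum of neurons. \citet{Ghosts} call null distributions \emph{ghosts}, and describe them in a Hilbert space of densities on the whole parameter space. \citet{Ongie} analyze the ReLU case by the Radon transform. For Gaussian location-scale mixtures, non-identifiability and the role of the heat equation are well known \citep{Teicher,Ho}; Proposition~\ref{prop:holonomic} only records the general form of that mechanism. In econometrics, the sigmoid network is the binary random coefficients logit model, which \citet{Fox} show to be identified when the intercept is not random. To our knowledge, the case of bounded random slopes together with a bounded random intercept has not been settled before.

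\paragraph{Notation.}
$\|\mu\|_{TV}$ is the total variation norm. A measure is \emph{even} if $\mu(-E)=\mu(E)$ and \emph{odd} if $\mu(-E)=-\mu(E)$. We write $\sig(t)=1/(1+e^{-t})$. Softplus is $\log(1+e^t)$, and SiLU is $t\,\sig(t)$. The positive constants $C$ and $c$ may change from line to line.

\section{Setup}

\paragraph{Learning model.}
The data distribution $\PP$ has a compact support $\X\subset\RR^m$ with nonempty interior. The feature map is $\varphi(x;v)=\sigma(a\cdot x+b)$, where $v=(a,b)\in\RR^{m+1}$ and $\sigma$ is continuous. For $\V\subset\RR^{m+1}$, we let $\M(\V)$ be the space of finite signed Borel measures on $\V$. Densities are identified with measures.

\paragraph{Identification problem.}
We call $\mu$ \emph{null} if $S[\mu]=0$ on $\X$. There are two trivial sources of null distributions: neurons with $a=0$ are constant, and even measures are null when $\sigma$ is odd. Accordingly, an odd activation is \emph{identifiable} if every null distribution with compact support in $\{a\neq0\}$ is even.

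At the other extreme, we say that $\sigma$ has \emph{local null distributions} if every nonempty open subset of $\RR^{m+1}$ contains the support of a nonzero real $\varrho\in C_c^\infty$ with $S[\varrho]=0$ on all of $\RR^m$. By taking disjoint subsets, each open set then supports an infinite-dimensional space of them.

\paragraph{Auxiliary metrics.}
The unitary kernel is $U(v,v')=\langle\varphi(\cdot;v),\varphi(\cdot;v')\rangle_{L^2(\PP)}$, and its maximum mean discrepancy is $\mmd[\mu,\nu]=\|S[\mu]-S[\nu]\|_{L^2(\PP)}$ \citep{Sonoda}. Let $\V$ be compact and let $\mathcal D\subset\M(\V)$ be weakly compact, where weak convergence is tested against continuous functions. By dominated convergence, $S:\mathcal D\to L^2(\PP)$ is continuous. A continuous injection of a compact space is a homeomorphism onto its image, so
\begin{equation}\label{eq:metrize}
 \mmd\text{ metrizes weak convergence on }\mathcal D
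 \quad\Longleftrightarrow\quad S\text{ is injective on }\mathcal D .
\end{equation}

\section{Local Null Distributions}

\subsection{Quick Review of Holonomic Activations}

A function is \emph{holonomic} if it solves, as a distribution, a nonzero linear differential equation with polynomial coefficients. Examples are ReLU and its powers, ELU, GELU, the error function, the Gaussian and its derivatives, $\arctan$, $\sin$, and analytic algebraic functions.

\begin{prop}\label{prop:holonomic}
Every continuous holonomic activation has local null distributions.
\end{prop}
\begin{proof}
Let $D\sigma=0$. Since $\partial^it^i$ is a polynomial in $t\partial$, the operator $\partial^nD$ is a noncommutative polynomial in $\partial$ and $t\partial$ for large $n$. Substitute $\partial_b$ for $\partial$ and $a\cdot\nabla_a+b\partial_b$ for $t\partial$. The resulting operator $\mathcal P$ has polynomial coefficients and satisfies $\mathcal P[g(a\cdot x+b)]=(\partial^nDg)(a\cdot x+b)$ for every distribution $g$. In particular $\mathcal P\ne0$, and $\mathcal P$ annihilates $\varphi(x;\cdot)$. Hence $\mathcal P^*\phi$ is null for every test function $\phi$, and every nonempty open set supports a $\phi$ with $\mathcal P^*\phi\neq0$.
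\end{proof}

\subsection{Logistic Activations}

A holonomic function has finitely many complex singularities. The proposition thus says nothing about the activations built from the logistic function. Its conclusion holds for them all the same.

\begin{thm}\label{thm:main}
The activations $\tanh$, $\sig$, softplus and SiLU have local null distributions, in every dimension $m\ge1$.
\end{thm}

The proof is in Appendix~\ref{sec:proof.main}. Adding small multiples of null densities to a given density has the following consequence.

\begin{cor}
Let $\sigma$ be as in Proposition~\ref{prop:holonomic} or Theorem~\ref{thm:main}. Let $\mu^o$ be a compactly supported probability density that is bounded away from zero on a ball $B$. Then there is an infinite-dimensional convex set of probability densities that agree with $\mu^o$ outside $B$ and represent the same function on $\RR^m$.
\end{cor}

Here we used that total mass zero is only one more linear condition. Thus the unitary kernel is not characteristic on any parameter space with an interior point. No estimator can recover $\mu^o$ consistently, even from noiseless data on all of $\RR^m$ and with the knowledge that all neurons lie in a tiny ball. The same applies to the binary logit model with random slopes and intercept.

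\subsection{Reduction to a Quadrature Identity}

Theorem~\ref{thm:main} is derived from the following statement.

\begin{thm}\label{thm:core}
For every $\eps>0$ there are real smooth functions $\psi_1,\psi_2,\dots$, supported in $[1,1+\eps]$ and of mean zero, with $\psi_1\ne0$ and $\sup|\psi_j|\le C\exp(-cj^{8/7})$, such that $M(s,y)=\sum_{j\ge1}\psi_j(s)y^{2j}$ satisfies
\begin{equation}\label{eq:core}
 \sum_{k\ge1}(-1)^kM(\pi k/y,\,y)=0\qquad\text{for every }y>0 .
\end{equation}
\end{thm}

In other words, the trapezoidal and midpoint rules of mesh $2\pi/y$ agree exactly on $M(\cdot,y)$ for every $y$. For a single $y$ this is one linear condition. The difficulty is to satisfy all of them with an entire function of $y$ that grows slowly, and it is slow growth that keeps the biases bounded.

The proof is in Appendix~\ref{sec:proof.core}, and we describe the idea here. Poisson summation gives two descriptions of the error in \eqref{eq:core}. One is indexed by the tail terms $e^{-kt}$ of the sigmoid, and the other by its poles $i\pi n$ with $n$ odd. An error that oscillates in $\log y$ at frequency $\Lambda$ lives essentially where $kn\lesssim\Lambda$. So it suffices to cancel about $\Lambda^{0.6}$ tail terms and $\Lambda^{0.6}$ poles, much as in the approximate functional equation of the zeta function. We do so by polynomial interpolation, at a cost $\exp(O(\Lambda^{0.7}\log\Lambda))$. Compactly supported Gevrey functions can have Fourier decay $\exp(-\Lambda^{0.8})$, which pays for this cost. The remaining error defines a compact operator, and Fredholm theory yields an exact solution.

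\section{Identifiable Activations}

\subsection{An Explicit Family}

For $0<\alpha<\infty$, let $\sigma_\alpha(t)=\tanh(\alpha\arsinh(t/\alpha))$. This function is odd, increasing and real analytic, with limits $\pm1$. We have $\sigma_1(t)=t/\sqrt{1+t^2}$, and $\sigma_\alpha$ tends to $\sigma_\infty:=\tanh$ as $\alpha\to\infty$.

\begin{thm}\label{thm:alpha}
If $\alpha$ is irrational, then $\sigma_\alpha$ is identifiable. If $\alpha$ is rational or $\alpha=\infty$, then $\sigma_\alpha$ has local null distributions.
\end{thm}

The proof is in Appendix~\ref{sec:proof.alpha}. Let $\alpha$ be irrational, and let $\V$ be compact and disjoint from $-\V$. By \eqref{eq:metrize}, the MMD and the Wasserstein distance then define the same topology on probability measures on $\V$. Any training method over such measures that drives $\|S[\mu]-S[\mu^o]\|_{L^2(\PP)}$ to zero therefore recovers the teacher distribution $\mu^o$.

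\subsection{Generic Activations}

In the sense of Baire category, the standard activations are the exception.

\begin{thm}\label{thm:generic}
Let $\mathcal A$ be $C(\RR)$, $C^\infty(\RR)$, or the space of entire functions that are real on $\RR$, with its usual Fr\'echet topology. For all $\sigma$ in a dense $G_\delta$ subset of $\mathcal A$, every compactly supported null distribution is concentrated on $\{a=0\}$.
\end{thm}

The proof is in Appendix~\ref{sec:proof.generic}.

\section{The Quotient Space}

Although the null space of $\tanh$ is present everywhere, the quotient has a simple form when the biases are free. Fix $R>0$, and let
\[
 \V_R=\{0<|a|\le R\}\times\RR,\qquad \mathcal C_R=\{|a|=R\}\times\RR .
\]

\begin{thm}\label{thm:quot}
Let $\sigma=\tanh$.
(i) There is a linear map $\Pi$ from $\M(\V_R)$ onto the odd measures on $\mathcal C_R$ such that $S\Pi=S$, $\ker\Pi=\ker S$, and
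\[
 \|\Pi\mu\|_{TV}=\min\{\|\nu\|_{TV}\mid \nu\in\M(\V_R),\ S[\nu]=S[\mu]\}.
\]
(ii) For every real $f\in L^2(\PP)$ and every $\lambda>0$, the functional
\[
 \tfrac12\|S[\mu]+c_0-f\|_{L^2(\PP)}^2+\lambda\|\mu\|_{TV},\qquad (\mu,c_0)\in\M(\V_R)\times\RR,
\]
has exactly one minimizer with $\mu$ odd. This $\mu$ is concentrated on $\mathcal C_R$.
\end{thm}

The proof, in Appendix~\ref{sec:proof.quot}, uses the classical self-decomposability of the logistic law; see \citet{Sato} for this notion.

\section{Conclusion}

Bounding the weights does not make an infinitely wide network identifiable, for holonomic activations or for the four logistic ones. The quotient proposed by \citet{Sonoda} is therefore needed on every parameter space with an interior point. It can be avoided by changing the activation, and for $\tanh$ with free biases it has canonical representatives. Our identifiability results are qualitative. We have not determined rates for recovering $\mu^o$, and we do not have a criterion that decides every activation.

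\newpage
\appendix

\section{Fundamental Tools}

Let $\F h(y)=\sqrt{2/\pi}\int_0^\infty h(\tau)\cos(\tau y)\dd\tau$ be the cosine transform, a unitary involution of $L^2(0,\infty)$. Let $\widetilde h(\vt)$ be the Mellin transform of $h$, that is, the unitary Fourier transform of $u\mapsto e^{u/2}h(e^u)$. For $0\le r\le4$, put
\[
 \|h\|_r=\big\|\exp(r|\vt|^{0.8})\,\widetilde h\big\|_{L^2(\RR)} .
\]
Thus $\|\cdot\|_0$ is the $L^2$ norm, and $\|h\|_1^2\le\|h\|_0\|h\|_2$. If $r>0$, then $\|h\|_r$ controls every derivative of $h$ on compact subsets of $(0,\infty)$.

Let $\mathcal G$ be the class of compactly supported functions $\omega$ on $\RR$ with $\sup|\omega^{(l)}|\le C^{l+1}(l!)^{10/9}$. It contains nonnegative bump functions and partitions of unity, and its members satisfy
\begin{equation}\label{eq:pw}
 |\widehat\omega(\vt+i\eta)|\le C\exp(C|\eta|-c|\vt|^{0.9})
\end{equation}
\citep[Chapter~1]{Rodino}. A \emph{cutoff} is a function $\chi(\tau)=\omega(\log\tau)$ with $\omega\in\mathcal G$.

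\begin{lem}\label{lem:norm}
(i) The maps $h\mapsto\F h$, $h\mapsto t^{-1/2}h(\cdot/t)$ for $t>0$, and $h\mapsto\tau^{-1}h(1/\tau)$ preserve every $\|\cdot\|_r$.

(ii) For a cutoff $\chi$ and an integer $j$, we have $\|\tau^j\chi\|_r\le C_\chi^{1+|j|}$ and $\|\tau^j\chi h\|_r\le C_\chi^{1+|j|}\|h\|_r$.

(iii) For $l\ge1$ and $0<\delta\le1$, we have $\frac12\|h\|_r\le\|\tau^lh^{(l)}\|_r\le(Cl/\delta)^{5l/4}\|h\|_{r+\delta}$.

(iv) If $\F h$ vanishes on $(0,K)$ and $l\ge2$ is even, then $\|\tau^lh\|_0\le K^{-l}(Cl)^{5l/4}\|h\|_1$.
\end{lem}
\begin{proof}
(i) Each map multiplies $\widetilde h(\vt)$ or $\widetilde h(-\vt)$ by a function of modulus one.

(ii) The first bound follows from \eqref{eq:pw}. Multiplication by $\tau^j\chi$ convolves $\widetilde h$ with the Fourier transform of $e^{ju}\omega(u)$. The second bound follows from \eqref{eq:pw}, the subadditivity of $|\vt|^{0.8}$ and Young's inequality.

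(iii) The operator $\tau^l\partial^l$ multiplies $\widetilde h$ by $\prod_{j=0}^{l-1}(i\vt-\frac12-j)$, whose modulus lies between $\frac12$ and $(|\vt|+l)^l$. Now maximize $(|\vt|+l)^l\exp(-\delta|\vt|^{0.8})$.

(iv) The even extension of $\F h$ vanishes near zero, so Plancherel's theorem gives $\|\tau^lh\|_0=\|(\F h)^{(l)}\|_0\le K^{-l}\|y^l(\F h)^{(l)}\|_0$. Apply (iii) and (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:core}}\label{sec:proof.core}

We may assume that $\eps<1$ is irrational. Put $I=[1,1+\eps]$, and fix an odd integer $N\ge16/\eps$. Constants may depend on $\eps$. In the estimates below, $0\le r\le3$ and $0<\delta\le1/2$. Functions are allowed to be complex, since we can take a real or imaginary part at the end.

\subsection{Poles and Tails}

A \emph{symbol} is a finite sum $M(s,y)=\sum_{j\ge1}\psi_j(s)y^{2j}$ whose coefficients are smooth, supported in $I$ and of mean zero. We call it a \emph{correction} if $\psi_1=0$, and we write $|M|_r=\max_j\|\psi_j\|_r$. Throughout, $n$ and $n'$ are odd positive integers. Define
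\begin{align*}
 A_nM(\tau)&=\sum_j(-1)^jn^{-2j-1}\psi_j^{(2j)}(\tau/n),\qquad AM=\sum_nA_nM,\\
 EM(y)&=\sqrt{\pi/2}\;y^{-1}\sum_{k\ge1}(-1)^kM(\pi k/y,\,y).
\end{align*}
The function $A_nM$ is supported in $nI$. The series $AM$ converges in $L^2$, because $\sum_n n^{-5/2}<\infty$. If $M$ has degree at most $D\ge2$ in $y$, Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:A}
 \|AM\|_r\le(D/\delta)^{CD}|M|_{r+\delta}.
\end{equation}
Integration by parts shows that
\begin{equation}\label{eq:An}
 \F A_nM(y)=\sqrt{2/\pi}\int M(s,y)\cos(nsy)\dd s .
\end{equation}
Poisson's formula $\sum_n\cos(nt)=\frac\pi2\sum_{k\in\mathbb Z}(-1)^k\delta_{\pi k}(t)$ then yields
\begin{equation}\label{eq:poisson}
 \F AM=EM .
\end{equation}
In particular, $\F AM$ is supported in $\Omega=\bigcup_{k\ge1}J_k$, where $J_k=[\pi k/(1+\eps),\pi k]$.

For $y\ge2\pi/\eps$, the interval $[y,(1+\eps/2)y]$ lies in some $J_k$. Hence $[N,\infty)\subset\Omega\subset[1,\infty)$. Since $\eps$ is irrational, no two $J_k$ have a common endpoint, so each point of $\Omega$ has a relative neighborhood contained in one $J_k$. By compactness in the range $y\le N$, there is $\varkappa\in(1,1+\eps/8]$ such that every set $\Omega\cap[y,\varkappa y]$ lies in one $J_k$.

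Fix a partition of unity $(\chi_i)_{i\in\mathbb Z}$ of $(0,\infty)$ by geometrically spaced dilates of one nonnegative cutoff, each supported in an interval $[y,\varkappa y]$. By Lemma~\ref{lem:norm}, $\|\chi_ih\|_r\le C\|h\|_r$ uniformly in $i$. At most $CK$ of the supports meet $[1,K]$.

Finally, put $q=2N+1$ and
\[
 \mathcal L=\partial_s\prod_{n<2N}(\partial_s^2+n^2y^2).
\]
This operator has order $q$ in $s$. By \eqref{eq:An}, a symbol of the form $M=\mathcal L M^*$, with $M^*$ smooth and supported in $I$ in the variable $s$, satisfies $A_nM=0$ for $n<2N$. Therefore $AM$ is supported in $[2N,\infty)$.

\subsection{Two Corrections}

\begin{lem}[Tails]\label{lem:T}
Let $K\ge2N$ be an integer. To every $H$ with $\|H\|_{1/2}<\infty$ and $\supp\F H\subset\Omega$, one can assign linearly a correction $T_KH$ of degree at most $CK$ such that
\[
 \supp AT_KH\subset[2N,\infty),\qquad \F(H-AT_KH)=0\text{ on }(0,K),\qquad |T_KH|_r\le(K/\delta)^{CK}\|H\|_{r+\delta}.
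\]
\end{lem}
\begin{proof}
Take an index $i$ such that $\supp\chi_i$ meets $\Omega\cap(0,K]$. Fix $k$ with $\Omega\cap\supp\chi_i\subset J_k$; then $k\le K$. Let
\[
 F(t)=t^4(t^2-\pi^2k^2)^q\prod_{1\le k'\le K,\ k'\ne k}(t^2-\pi^2k'^2)^{q+1}.
\]
The coefficients of $F$ are at most $K^{CK}$ in modulus, and $|F^{(q)}(\pi k)|\ge1$. Define $g$ by
\[
 g(\pi k/y)=(-1)^k\sqrt{2/\pi}\;y^{1-q}\,\chi_i(y)\F H(y)/F^{(q)}(\pi k).
\]
Then $g$ is supported in $I$, and $\|g\|_r\le K^C\|H\|_r$ by Lemma~\ref{lem:norm}(i) and (ii). Put $M_i=\mathcal L[F(sy)g(s)]$. This polynomial in $y$ is even, divisible by $y^4$ and a derivative in $s$, so it is a correction.

The orders of the zeros of $F$ give
\[
 M_i(\pi k'/y,y)=0\quad(k'\le K,\ k'\ne k),\qquad M_i(\pi k/y,y)=y^qF^{(q)}(\pi k)\,g(\pi k/y).
\]
For $y\le K$, only indices $k'\le K$ contribute to $EM_i(y)$. Hence $EM_i=\chi_i\F H$ on $(0,K]$. Set $T_KH=\sum_iM_i$. The two support statements follow from the presence of $\mathcal L$ and from \eqref{eq:poisson}. The norm bound follows from Lemma~\ref{lem:norm}(ii) and (iii).
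\end{proof}

\begin{lem}[Poles]\label{lem:P}
Let $K\ge2N$ and $d\ge2$ be integers, and put $D=2(d+K)$. To every $H$ with $\|H\|_{1/2}<\infty$ and $\supp H\subset[N,\infty)$, one can assign linearly a correction $P_{K,d}H$ of degree at most $D$ such that
\[
 \supp AP_{K,d}H\subset[N,\infty),\qquad |P_{K,d}H|_r\le D^{CD}\|H\|_r,\qquad H-AP_{K,d}H=R_1H+R_2H+R_3H .
\]
Here the $R_i$ are linear maps with the following properties.
\begin{enumerate}
\item $R_1H$ is supported in $[K,\infty)$, $|R_1H|\le|H|$ pointwise, and $\|R_1H\|_r\le CK\|H\|_r$.
\item $R_2H$ is supported in $[K,\infty)$, and $\|R_2H\|_r\le K^{CK}4^{-d}\|H\|_r$.
\item $R_3$ has finite rank, and $\|R_3H\|_r\le D^{CD}\|H\|_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Take an index $i$ such that $\supp\chi_i$ meets $[N,K]$. Let $n$ be the largest odd integer not exceeding the minimum of $\supp\chi_i\cap[N,\infty)$, so that $N\le n\le K$. Since $(1+2/N)\varkappa\le1+\eps/2$, the function $h(s)=n\,(\chi_iH)(ns)$ is supported in $[1,1+\eps/2]$.

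We first write $h$ as a derivative of high order, up to an error of finite rank. Let $W$ be the $D$-fold primitive of $h$ that vanishes on $(0,1]$. On $[1+\eps/2,\infty)$ it equals the polynomial
\[
 p(s)=\frac1{(D-1)!}\int(s-s')^{D-1}h(s')\dd s',
\]
whose coefficients are at most $C^D\|h\|_0$ in modulus. Fix a cutoff $\theta$ that equals $1$ on $[1,1+\eps/2]$ and vanishes on $[1+\eps,\infty)$. Fix a cutoff $\theta_1$ that equals $1$ on $[1+\eps/2,1+\eps]$ and vanishes on $(0,1]$. Then $w=\theta W$ is supported in $I$. Because $\deg p<D$,
\[
 w^{(D)}=h+h^*,\qquad h^*=\theta_1\,(\theta p)^{(D)} .
\]
The map $h\mapsto h^*$ has rank at most $D$, and $\|h^*\|_r\le D^{CD}\|h\|_0$ by Lemma~\ref{lem:norm}(ii) and (iii).

Next we interpolate. Let
\[
 G(t)=\sum_jG_jt^j=(n^2t)^d\prod_{n'\le2K,\ n'\ne n}\frac{t-n'^{-2}}{n^{-2}-n'^{-2}} .
\]
Only powers $d\le j<d+K$ occur, and $|G_j|\le D^{CD}$. We have $G(n^{-2})=1$, and $G(n'^{-2})=0$ for all other $n'\le2K$. Moreover,
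\[
 \sum_{n'>2K}|G(n'^{-2})|\le K^{CK}\sum_{n'>2K}(K/n')^{2d}\le K^{CK}4^{-d}.
\]
Let $M_i$ have the coefficients $\psi_j=(-1)^jG_jw^{(D-2j)}$. It is a correction, since $d\ge2$ and $D-2j\ge2$. The lower bound in Lemma~\ref{lem:norm}(iii) gives $\|w^{(D-2j)}\|_r\le2\|s^{2j}(h+h^*)\|_r$, so $|M_i|_r\le D^{CD}\|H\|_r$. By the definition of $A_{n'}$,
\[
 A_{n'}M_i(\tau)=G(n'^{-2})\,n'^{-1}(h+h^*)(\tau/n') .
\]
This vanishes for $n'<N$. For $n'=n$, the term containing $h$ is $\chi_iH$.

Set $P_{K,d}H=\sum_iM_i$ and $R_1H=(1-\sum_i\chi_i)H$, where both sums run over the selected indices. Let $-R_2H$ be the sum of all terms containing $h$ with $n'>2K$, and let $-R_3H$ be the sum of all terms containing $h^*$. The estimates above give properties 1--3.
\end{proof}

\subsection{Solvability up to a Compact Operator}

Consider the Hilbert space
\[
 Y=\{H\mid \|H\|_1<\infty,\ \supp H\subset[N,\infty),\ \supp\F H\subset\Omega\},
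\]
with the norm $\|\cdot\|_1$. Let $Y_0\subset Y$ be the kernel of the map $R_3$ for $K=2N$ and $d=2$. It is closed and has finite codimension.

\begin{lem}\label{lem:param}
There is a compact operator $\mathcal R:Y_0\to Y$ with the following property. For every $H\in Y_0$ there is a series $M=\sum_{j\ge2}\psi_j(s)y^{2j}$ with $EM=\F(H-\mathcal RH)$. Its coefficients are smooth, supported in $I$ and of mean zero, and $\|\psi_j\|_{1/2}\le C\exp(-cj^{8/7})\|H\|_1$.
\end{lem}

\begin{proof}
All constructions are linear in $H$. Assume that $\|H\|_1\le1$.

\emph{Step 1: making room.} Put
\[
 H^{(1)}=H-AP_{2N,2}H,\qquad H^{(2)}=H^{(1)}-AT_{2N}H^{(1)} .
\]
Since $R_3H=0$, the function $H^{(1)}$ is supported in $[2N,\infty)$ and $\|H^{(1)}\|_1\le C$. Its cosine transform is supported in $\Omega$ by \eqref{eq:poisson}, so Lemma~\ref{lem:T} applies to it. Hence both $H^{(2)}$ and $\F H^{(2)}$ are supported in $[2N,\infty)$. By \eqref{eq:A}, $\|H^{(2)}\|_{1-\delta}\le C\delta^{-C}$.

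\emph{Step 2: splitting into frequencies.} Let $\Lambda$ run through $2,4,8,\dots$. Put $B_2=\{|\vt|<4\}$, and $B_\Lambda=\{\Lambda\le|\vt|<2\Lambda\}$ for $\Lambda\ge4$. Choose $\omega\in\mathcal G$ supported in $[-\log2,\log2]$ with $\int\widehat\omega=1$. Define $H_\Lambda$ by applying the Mellin multiplier $\widehat\omega*1_{B_\Lambda}$ to $H^{(2)}$. These multipliers sum to $1$. Each is a superposition of dilations by factors in $[1/2,2]$, so $H_\Lambda$ and $\F H_\Lambda$ are supported in $[N,\infty)\subset\Omega$.

By \eqref{eq:pw}, the multiplier is at most $C\exp(-c\operatorname{dist}(\vt,B_\Lambda)^{0.9})$ in modulus. Step 1 with $\delta=1/\Lambda$ therefore gives
\begin{equation}\label{eq:LP}
 \|H_\Lambda\|_r\le\Lambda^Ce^{\gamma_\Lambda(r)},\qquad
 \gamma_\Lambda(r)=\begin{cases}(r-1)\Lambda^{0.8},&r\le1,\\ (r-1)(2\Lambda)^{0.8},&r\ge1.\end{cases}
\end{equation}
In particular, $\sum_\Lambda H_\Lambda=H^{(2)}$ in $L^2$.

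\emph{Step 3: correcting one frequency.} Let $K=\lceil\Lambda^{0.6}\rceil+2N$ and $d=\lceil\Lambda^{0.7}\rceil$. Define
\[
 H'_\Lambda=H_\Lambda-AT_KH_\Lambda,\qquad M_\Lambda=T_KH_\Lambda+P_{K,d}H'_\Lambda,\qquad \mathcal R_\Lambda H=H_\Lambda-AM_\Lambda .
\]
Then $\mathcal R_\Lambda H=(R_1+R_2+R_3)H'_\Lambda$. It satisfies the support conditions of $Y$, because $H_\Lambda$ and $AM_\Lambda$ do. Use Lemma~\ref{lem:T} and \eqref{eq:A} with $\delta=1/\Lambda$, and note that $\gamma_\Lambda(r+2/\Lambda)\le\gamma_\Lambda(r)+C$. Together with Lemma~\ref{lem:P}, this gives
\begin{equation}\label{eq:size}
 \|H'_\Lambda\|_r\le\Lambda^{CK}e^{\gamma_\Lambda(r)},\qquad |M_\Lambda|_r\le\Lambda^{Cd}e^{\gamma_\Lambda(r)}\qquad(0\le r\le2).
\end{equation}
Taking $r=1$ and $r=0$ respectively, we obtain
\[
 \|R_2H'_\Lambda\|_1\le\Lambda^{CK}4^{-d},\qquad \|R_3H'_\Lambda\|_1\le\Lambda^{Cd}\exp(-\Lambda^{0.8}).
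\]
For $R_1$, recall that $\F H'_\Lambda$ vanishes on $(0,K)$. Apply Lemma~\ref{lem:norm}(iv) with $l=2\lceil\Lambda^{0.9}\rceil$. Since $K^2\ge\Lambda^{1.2}$ and $l^{5/4}\le C\Lambda^{1.125}$,
\[
 \|R_1H'_\Lambda\|_0\le K^{-l}\|\tau^lH'_\Lambda\|_0\le K^{-2l}(Cl)^{5l/4}\Lambda^{CK}\le C\exp(-\Lambda^{0.9}).
\]
Also $\|R_1H'_\Lambda\|_2\le\Lambda^{CK}\exp(2\Lambda^{0.8})$. Interpolation gives $\|R_1H'_\Lambda\|_1\le C\exp(-\Lambda^{0.9}/3)$. Altogether,
\begin{equation}\label{eq:rem}
 \|\mathcal R_\Lambda H\|_1\le C\exp(-\Lambda^{0.7}).
\end{equation}

\emph{Step 4: compactness.} Every $G\in Y$ satisfies $\|G''\|_0+\|\tau^2G\|_0\le C\|G\|_1$, by the support conditions and Lemma~\ref{lem:norm}(iii) and (iv). By Rellich's theorem, bounded subsets of $Y$ are precompact in $L^2$. By interpolation, subsets of $Y$ that are bounded in $\|\cdot\|_2$ are precompact in $Y$. Lemma~\ref{lem:P} and \eqref{eq:size} with $r=2$ thus show that each $\mathcal R_\Lambda$ is compact. By \eqref{eq:rem}, so is $\mathcal R=\sum_\Lambda\mathcal R_\Lambda$.

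\emph{Step 5: summation.} Put $M=P_{2N,2}H+T_{2N}H^{(1)}+\sum_\Lambda M_\Lambda$. The correction $M_\Lambda$ has degree at most $C\Lambda^{0.7}$, and $|M_\Lambda|_{1/2}\le C\exp(-\Lambda^{0.8}/4)$ by \eqref{eq:size}. Hence the coefficient of $y^{2j}$ receives contributions only from $\Lambda\ge cj^{10/7}$, which gives the stated bound. The series converges locally uniformly in $(s,y)$, so $E$ can be applied term by term. By \eqref{eq:poisson},
\[
 EM=\F\Big(H-H^{(2)}+\sum_\Lambda(H_\Lambda-\mathcal R_\Lambda H)\Big)=\F(H-\mathcal RH).\qedhere
\]
\end{proof}

\subsection{An Exact Solution}

The inclusion $Y_0\to Y$ is a Fredholm operator. So is its compact perturbation $H\mapsto H-\mathcal RH$, whose range therefore has finite codimension in $Y$.

For a cutoff $g$ supported in $I$, let $M^g=\mathcal L[y^2g(s)]$. This is a symbol with $AM^g\in Y$, and its coefficient of $y^2$ is $g^{(q)}$. The space of such $g$ is infinite-dimensional. Hence there are $g\ne0$ and $H\in Y_0$ with $AM^g=H-\mathcal RH$. Let $M$ be the series given by Lemma~\ref{lem:param}. Then $E(M^g-M)=0$, everywhere by continuity. Since $M$ has no $y^2$ term, the first coefficient of $M^g-M$ is $g^{(q)}\ne0$. This proves Theorem~\ref{thm:core}. \qed

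\section{Remaining Proofs}

\subsection{Theorem~\ref{thm:main}}\label{sec:proof.main}

\begin{proof}
Take $M$ from Theorem~\ref{thm:core}. Choose a real $\beta\in\mathcal G$ supported in $[-\eps,\eps]$ with $\int\beta=1$, and put
\[
 \nu(z,s)=\sum_{j\ge1}\psi_j(s)\beta^{(2j)}(z).
\]
This series and its $z$-derivatives converge uniformly, because $\exp(-cj^{8/7})$ decays faster than any power of $1/(2j)!$. We have $\int\nu\dd z=0$ and $\int\nu\dd s=0$. Also $\int z^2\nu\dd z=2\psi_1$, so $\nu\ne0$. With $B(y)=\int e^{yz}\beta(z)\dd z$,
\[
 \int e^{yz}\nu(z,s)\dd z=B(y)M(s,y),
\]
and this is $O(e^{\eps y})$ for $y>0$.

Write $t=\pi(x-z)/s$ for $x\in\RR$. If $x>\eps$, we may expand $\sig(t)=\sum_{k\ge0}(-1)^ke^{-kt}$ on the support of $\nu$. The term $k=0$ integrates to zero. In the other terms we substitute $y=\pi k/s$, and obtain
\begin{equation}\label{eq:null1}
 \iint\sig(t)\,\frac{\nu(z,s)}s\dd z\dd s=\int_0^\infty e^{-xy}B(y)\sum_{k\ge1}(-1)^kM(\pi k/y,y)\,\frac{\mathrm dy}y=0 .
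\end{equation}
The left side is real analytic in $x$, so it vanishes for all $x$.

The other activations follow from \eqref{eq:null1}. Since $\tanh(t/2)=2\,\sig(t)-1$, the density $\nu/s$ also annihilates $\tanh(t/2)$. Since $\partial_z\log(1+e^t)=-(\pi/s)\,\sig(t)$, the density $\partial_z\nu$ annihilates softplus. For SiLU, let $\nu_0(z,s)=\int_0^s\nu(z,s')\dd s'$, which is supported in $[-\eps,\eps]\times[1,1+\eps]$. We have $\partial_z[t\,\sig(t)]=\pi s\,\partial_s[\sig(t)/s]$, so two integrations by parts show that $s^{-1}\partial_z\nu_0$ annihilates $t\,\sig(t)$. These densities are nonzero, because differentiation is injective on compactly supported functions.

After rescaling $x$, we have in each case a nonzero measure $\kappa$, supported within $O(\eps)$ of $(1,0)$, with $\int\sigma(rx+h)\dd\kappa(r,h)=0$ for all $x\in\RR$. Given an open set, pick a point $v_0=(a_0,b_0)$ in it with $a_0\neq0$. Let $\phi$ be a smooth probability density supported near $v_0$, and put
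\[
 \varrho(a,b)=\int r^{-m-1}\phi\big(a/r,(b-h)/r\big)\dd\kappa(r,h).
\]
Then $\varrho$ is smooth, and it is supported in the open set if $\eps$ and $\supp\phi$ are small. For every $x\in\RR^m$,
\[
 S[\varrho](x)=\iint\sigma\big(r(a\cdot x+b)+h\big)\dd\kappa(r,h)\,\phi(a,b)\dd a\dd b=0 .
\]
As $\phi$ concentrates at $v_0$, the density $\varrho$ converges weakly to the image of $\kappa$ under the injective map $(r,h)\mapsto(ra_0,rb_0+h)$. Hence $\varrho\ne0$ for a suitable $\phi$.
\end{proof}

\subsection{Theorem~\ref{thm:alpha}}\label{sec:proof.alpha}

We first reduce to one input variable. Let $\Sigma$ be a Borel subset of the unit sphere that contains exactly one point of each antipodal pair. For $\mu\in\M(\V_R)$, let $\mu^+$ be the restriction of $E\mapsto\mu(E)-\mu(-E)$ to $\{a/|a|\in\Sigma\}$. For a Borel set $Z\subset\Sigma$, let $\mu_Z$ be the image of $1_Z(a/|a|)\mu^+$ under $(a,b)\mapsto(|a|,b)$. If every $\mu_Z$ vanishes, then $\mu^+=0$, which means that $\mu$ is even.

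\begin{lem}\label{lem:slice}
Let $\sigma\in C^1$ be odd, and suppose that $\sigma'$ and its Fourier transform are integrable. If $S[\mu]$ is constant on $\RR^m$, then $\int\sigma(rx+b)\dd\mu_Z(r,b)$ is constant in $x\in\RR$, for every $Z$.
\end{lem}
\begin{proof}
We have $S[\mu]=S[\mu^+]$. Write $\sigma'(t)=\int e^{i\zeta t}g(\zeta)\dd\zeta$. Then $\nabla S[\mu]$ is the Fourier transform of a finite vector measure, the image of $a\,g(\zeta)e^{i\zeta b}\dd\zeta\dd\mu^+$ under $(\zeta,a,b)\mapsto\zeta a$. This measure is therefore zero. Write each $\xi\ne0$ uniquely as $\xi=\ell u$ with $\ell\in\RR$ and $u\in\Sigma$, and test the measure against the bounded field $1_Z(u)e^{i\ell x}u$. The result is $\int r\,\sigma'(rx+b)\dd\mu_Z=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
We have $\sigma_\alpha=(1-p)/(1+p)$, where $p(t)=(t/\alpha+\sqrt{1+t^2/\alpha^2})^{-2\alpha}$. For rational $\alpha$ this function is algebraic, and Proposition~\ref{prop:holonomic} applies. The case $\alpha=\infty$ is Theorem~\ref{thm:main}.

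Let $\alpha$ be irrational, and let $\mu$ be null with compact support in $\{a\ne0\}$. By analyticity, $S[\mu]=0$ on $\RR^m$. Lemma~\ref{lem:slice} applies, because $\sigma_\alpha'$ and $\sigma_\alpha'''$ are integrable. Fix $Z$. For small $h>0$,
\[
 p(r/h+b)=h^{2\alpha}Q(h;r,b),\qquad Q=\alpha^{2\alpha}\Big(r+bh+\sqrt{(r+bh)^2+\alpha^2h^2}\Big)^{-2\alpha}.
\]
The function $Q$ is holomorphic and bounded in a disc around $h=0$, uniformly on $\supp\mu_Z$. So $Q_k(h)=\int Q^k\dd\mu_Z$ is holomorphic there, with $|Q_k|\le C^k$. Since $\sigma_\alpha=1+2\sum_{k\ge1}(-p)^k$, the sum
\[
 \sum_{k\ge1}(-1)^kh^{2\alpha k}Q_k(h)
\]
is constant for small $h>0$. Letting $h\to0$ shows that the constant is zero.

For the indices $k$ with $Q_k\not\equiv0$, the orders $2\alpha k+\operatorname{ord}_0Q_k$ are distinct, because $\alpha$ is irrational. If there were such an index, the term of least order would dominate the sum as $h\to0$. Hence every $Q_k$ vanishes.

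Thus $\int p(rx+b)^k\dd\mu_Z=0$ for all $k\ge1$ and all large $x$. Since $p$ is positive and injective, the Weierstrass theorem shows that the image of $\mu_Z$ under $(r,b)\mapsto rx+b$ is zero. The Fourier transform of $\mu_Z$ then vanishes on an open cone. It is entire, so $\mu_Z=0$.
\end{proof}

\subsection{Theorem~\ref{thm:generic}}\label{sec:proof.generic}

The perturbation below is of the kind used by \citet{MacLane} to prescribe high derivatives of an entire function.

\begin{proof}
A translation of $x$ changes $b$ by a linear function of $a$, so we may assume that $0$ is interior to $\X$. Fix a closed ball $B\subset\RR^{m+1}$ centered at $0$, a monomial $a^\beta b^j$ with $\beta\neq0$, and $\eta>0$. Let $O$ be the set of $\sigma\in\mathcal A$ for which this monomial is at distance less than $\eta$ in $C(B)$ from the span of $\{\varphi(x;\cdot)\mid x\in\X\}$. The set $O$ is open. We show that it is dense.

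Let $\sigma_0$ be a polynomial, and let $L>j+\deg\sigma_0$ be odd. The monomials in $a$ of degree $L$ separate points, so together with $1$ they generate a dense algebra on any ball. Consequently, the closed span of the $a^\gamma$ with $|\gamma|=kL-j$, $k\ge1$, is an ideal whose only common zero is $0$. It therefore contains $a^\beta$. Choose $k_1$ such that $a^\beta b^j$ is within $\eta/2$ of a combination of the $a^\gamma b^j$ with $k\le k_1$, and put
\[
 \sigma(t)=\sigma_0(t)+\sum_{k=1}^{k_1}\delta^kt^{kL}.
\]
Differentiation in $x$ at $0$ shows that the closed span of the features contains
\[
 a^\gamma\sigma^{(|\gamma|)}(b)=\delta^k\frac{(kL)!}{j!}\,a^\gamma\big(b^j+O(\delta)\big),\qquad|\gamma|=kL-j,\quad k\le k_1 .
\]
So $\sigma\in O$ for small $\delta>0$, and $\sigma\to\sigma_0$ as $\delta\to0$. Polynomials are dense in $\mathcal A$, hence so is $O$.

Intersect the sets $O$ over integer radii, all such monomials, and rational $\eta$. By Baire's theorem, the intersection is a dense $G_\delta$. For $\sigma$ in it, a compactly supported null $\mu$ annihilates every $a^\beta b^j$ with $\beta\neq0$. Hence $a_i\mu=0$ for each coordinate $a_i$.
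\end{proof}

\subsection{Theorem~\ref{thm:quot}}\label{sec:proof.quot}

\begin{proof}
(i) Let $\xi$ have the distribution function $(1+\tanh)/2$. Its characteristic function is $\Phi(\zeta)=\prod_{k\ge1}(1+\zeta^2/4k^2)^{-1}$. For $0<\theta\le1$, the ratio
\[
 \frac{\Phi(\zeta)}{\Phi(\theta\zeta)}=\prod_{k\ge1}\Big(\theta^2+\frac{1-\theta^2}{1+\zeta^2/4k^2}\Big)
\]
is the characteristic function of a variable $\xi_\theta$, whose law depends continuously on $\theta$. Thus $\xi$ is distributed as the independent sum $\theta\xi+\xi_\theta$. With $\theta=|a|/R$, this gives
\begin{equation}\label{eq:sweep}
 \varphi(x;a,b)=\EE\,\varphi\big(x;\,a/\theta,\,(b-\xi_\theta)/\theta\big).
\end{equation}
The right side defines a Markov kernel from $\V_R$ to $\mathcal C_R$. Let $\Pi\mu$ be the odd part of the image of $\mu$ under this kernel. Then $S\Pi=S$, $\|\Pi\mu\|_{TV}\le\|\mu\|_{TV}$, and $\Pi$ fixes the odd measures on $\mathcal C_R$.

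Suppose that $\mu$ is an odd measure on $\mathcal C_R$ and that $S[\mu]$ is constant on $\X$. Since $\tanh$ is bounded and holomorphic in a strip, $S[\mu]$ is real analytic, and so it is constant on $\RR^m$. By Lemma~\ref{lem:slice}, $\int\tanh'(Rx+b)\dd\mu_Z=0$ for all $x$. As $\Phi$ has no real zeros, every $\mu_Z$ vanishes, and $\mu=0$. It follows that $S[\nu]=S[\mu]$ implies $\Pi\nu=\Pi\mu$ for arbitrary $\mu,\nu\in\M(\V_R)$. This proves (i).

(ii) Minimizing over $c_0$ replaces $f$ and the features by their centered versions. The centered features tend to zero in $L^2(\PP)$ as $|b|\to\infty$, uniformly in $a$. By weak-$*$ compactness there is a minimizer over $\M(\mathcal C_R)$. By (i), its odd part is a minimizer over $\M(\V_R)$.

By strict convexity, all minimizers have the same residual $e=f-S[\mu]-c_0$, and $e$ has mean zero. Put $\eta(v)=\langle e,\varphi(\cdot;v)\rangle_{L^2(\PP)}$. Optimality gives $|\eta|\le\lambda$ on $\V_R$, with equality $|\mu|$-almost everywhere. Also $\eta\to0$ as $|b|\to\infty$.

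For $\theta<1$ the variable $\xi_\theta$ is unbounded, because $\EE e^{2\xi}=\infty$ while $\EE e^{2\theta\xi}<\infty$. Hence \eqref{eq:sweep} gives $|\eta(a,b)|<\lambda$ whenever $|a|<R$. Every minimizer is therefore concentrated on $\mathcal C_R$. The difference of two odd minimizers represents a constant, so it vanishes by the argument in (i). The residual then determines $c_0$.
\end{proof}

\end{document}
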